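# A short proof of the existence of augmented Lagrange multipliers in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Rückmann and Shapiro gave necessary conditions and sufficient conditions for a Lagrange multiplier of a smooth semi-infinite problem to be an augmented Lagrange multiplier for the proximal Lagrangian. We give short proofs that use no duality theory. Sufficiency is proved in full, under their second order, growth and stability assumptions. Their necessity statement is false as printed: its uniqueness assertion fails, and its other assertions need a positivity condition on the space of perturbations. We prove those other assertions under this condition, which holds in the usual spaces, and show that it cannot be weakened.

**Keywords** Semi-infinite programming · Augmented Lagrange multiplier · Proximal Lagrangian · Strict complementarity

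**Mathematics Subject Classification** 90C34

## 1 Introduction

Consider the semi-infinite programming problem $(P)$:

$$\operatorname*{Min}_{x\in\mathbb R^n} f(x)\ \text{ subject to }\ g(x,\omega)\le 0,\quad \omega\in\Omega, \tag{1.1}$$

with real valued functions $f,g$ and a nonempty index set $\Omega$. Without convexity, a Lagrange multiplier $\bar\lambda$ need not define an affine minorant of the optimal value function. It is called an augmented Lagrange multiplier if a minorant is obtained after subtracting a penalty term. For the quadratic penalty, the main theorem of Rückmann and Shapiro [11, Theorem 2] relates this property to the finite problem $(P^\sigma)$, which retains only the constraints indexed by the support $\sigma$ of $\bar\lambda$.

Augmented Lagrangian methods go back to Hestenes [7] and Powell [8]. Existence of augmented Lagrange multipliers was studied by Rockafellar [9] for finitely many inequalities and by Shapiro and Sun [12] for cone constraints. In [11], necessity is derived from the saddle point theory of [10, Theorem 11.59], and sufficiency from an existence result quoted from [9,12]. Later work includes the localization principle of Dolgopolik [5] and the results of Burachik, Yang and Zhou [3] for other augmenting functions.

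The results of [9,12] allow active constraints with zero multipliers, and then the augmented Lagrangian need not be twice differentiable at the solution. This difficulty never occurs in $(P^\sigma)$, where by the choice of $\sigma$ every constraint is active and every multiplier is positive. In particular, the polynomial $p(z)=\langle\bar\lambda,z\rangle+c\|z\|^2$ increases in each variable near $z=0$. We apply $p$ to both sides of the perturbed constraints, and this bounds the optimal value function in one line, (3.4) below. The augmented Lagrangian of the inequality constrained problem is never formed, and no dual problem, saddle point or sensitivity theorem is used.

The other ingredients are classical, and we prove them where they occur. The constant $c$ is chosen by the lemma of Finsler [6] and Debreu [4], as in Hestenes' argument for equality constraints [7]. The closest earlier arguments are the extensions of that argument to inequalities under strict complementarity; see Arrow, Gould and Howe [1] and Bertsekas [2]. The passage from small to large perturbations is due to Rockafellar [9] (see also [12, Lemma 3.1] and [5, Proposition 3]).

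Section 2 fixes the framework and gives the necessary condition for a general augmenting function. Section 3 proves the main theorem, and Sect. 4 presents two counterexamples.

We add a remark on the scope of the result. Sufficiency, part (b) of [11, Theorem 2], is proved at full strength and without its uniqueness hypotheses. Part (a) and the underlying [11, Theorem 1] cannot be proved as printed, for two reasons. First, $(P^\sigma)$ may have more optimal solutions than $(P)$ (Example 1). Second, the two optimal values may differ unless the perturbation space contains enough nonnegative functions (Example 2). We prove these statements with the two corrections. The second one is no restriction for the spaces $\mathbb R^\Omega$ and $C(\Omega)$ named in [11].

## 2 Augmented Lagrange multipliers

Throughout, the optimal value $\operatorname{val}(P)$ is assumed finite, and $\mathcal Y$ is a linear space of real functions on $\Omega$ that contains $g(x,\cdot)$ for every $x$. For $y\in\mathcal Y$ put

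$$v(y):=\inf\{f(x): g(x,\omega)+y(\omega)\le 0,\ \omega\in\Omega\},$$

with $\inf\emptyset=+\infty$, and call this minimization problem $(P_y)$. Thus $v(0)=\operatorname{val}(P)$.

Let $\mathbb R^{(\Omega)}$ be the space of finitely supported real functions on $\Omega$. Given a finite set $\sigma=\{\omega_1,\dots,\omega_m\}\subset\Omega$, we identify functions vanishing off $\sigma$ with vectors of $\mathbb R^m$, and write

$$y^\sigma:=(y(\omega_1),\dots,y(\omega_m)),\qquad G(x):=(g(x,\omega_1),\dots,g(x,\omega_m)).$$

The empty set is allowed, with $\mathbb R^0=\{0\}$. Norms and scalar products are Euclidean, and vector inequalities are componentwise. An *augmenting function* is a convex function $\alpha:\mathbb R^{(\Omega)}\to\mathbb R_+$ that vanishes exactly at $0$. Being finite and convex, it is continuous on each $\mathbb R^m$.

**Definition 1** ([11]) An element $\bar\lambda\in\mathbb R^{(\Omega)}$ with support $\sigma$ is an *augmented Lagrange multiplier* of $(P)$ if, for some $\tau\ge0$,

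$$v(y)\ge v(0)+\langle\bar\lambda,y^\sigma\rangle-\tau\alpha(y^\sigma),\quad\forall\, y\in\mathcal Y. \tag{2.1}$$

For $u\in\mathbb R^m$, let $(P^\sigma_u)$ be the problem of minimizing $f(x)$ subject to $G(x)+u\le0$. Denote its optimal value by $\hat v(u)$, and write $(P^\sigma)$ for $(P^\sigma_0)$. Dropping constraints cannot raise an infimum, so

$$v(y)\ge \hat v(y^\sigma),\quad\forall\, y\in\mathcal Y. \tag{2.2}$$

In [11] the space $\mathcal Y$ is required to satisfy an interpolation condition.

**(C)** Every real function on a finite subset of $\Omega$ extends to an element of $\mathcal Y$.

Our theorems do not use (C). For necessity we need the following counterpart for nonnegative functions.

**(C$_+^\sigma$)** The set $\{s^\sigma: s\in\mathcal Y,\ s\ge0\text{ on }\Omega\}$ is dense in $\mathbb R^m_+$.

This holds for every $\sigma$ if $\mathcal Y$ satisfies (C) and is closed under $y\mapsto|y|$ or under $y\mapsto y^2$. In particular it holds for $\mathbb R^\Omega$, and for $C(\Omega)$ when $\Omega$ is a metric space.

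**Theorem 1** *Let $\bar\lambda$ be an augmented Lagrange multiplier of $(P)$ with support $\sigma$, and let* (C$_+^\sigma$) *hold. Then $\operatorname{val}(P)=\operatorname{val}(P^\sigma)$. Hence the optimal solutions of $(P)$ are exactly those optimal solutions of $(P^\sigma)$ that are feasible for $(P)$.*

*Proof* Let $G(x)\le0$. Choose nonnegative $s_k\in\mathcal Y$ with $s_k^\sigma\to-G(x)$, and put $y_k:=-g(x,\cdot)-s_k$. Then $x$ is feasible for $(P_{y_k})$ and $y_k^\sigma\to0$. By (2.1),

$$f(x)\ge v(y_k)\ge v(0)+\langle\bar\lambda,y_k^\sigma\rangle-\tau\alpha(y_k^\sigma)\longrightarrow v(0).$$

Thus $\operatorname{val}(P^\sigma)\ge\operatorname{val}(P)$. The reverse inequality is (2.2) at $y=0$. □

## 3 Proximal Lagrangians

From now on $\alpha(\cdot):=\|\cdot\|^2$, and $f$ and $g(\cdot,\omega)$, $\omega\in\Omega$, are twice continuously differentiable. Let $L(x,\lambda):=f(x)+\sum_{\omega}\lambda(\omega)g(x,\omega)$. The first order conditions for a feasible point $x_0$ and $\bar\lambda\in\mathbb R^{(\Omega)}$ are

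$$D_xL(x_0,\bar\lambda)=0,\qquad \bar\lambda(\omega)\ge0,\quad \bar\lambda(\omega)g(x_0,\omega)=0,\quad\forall\,\omega\in\Omega. \tag{3.1}$$

For $\sigma:=\operatorname{supp}(\bar\lambda)$ they imply

$$G(x_0)=0\quad\text{and}\quad\bar\lambda_i>0,\quad i=1,\dots,m. \tag{3.2}$$

Put $A:=DG(x_0)$ and $H:=D^2_{xx}L(x_0,\bar\lambda)$. The critical cone of $(P^\sigma)$ at $x_0$ is $\{h: Ah\le0,\ Df(x_0)h\le0\}$. Since $Df(x_0)h=-\langle\bar\lambda,Ah\rangle$ and all $\bar\lambda_i$ are positive, this cone is $\ker A$. The second order sufficient condition of [11] therefore reads

$$h^{T}Hh>0,\quad\forall\, h\in\ker A\setminus\{0\}. \tag{3.3}$$

We also need Rockafellar's growth condition [9].

**(R$^\sigma$)** For some $a,b\in\mathbb R$ one has $\hat v(u)\ge a-b\|u\|^2$ for all $u\in\mathbb R^m$.

**Theorem 2** *Let $x_0$ be a globally optimal solution of $(P)$, let $\bar\lambda\in\mathbb R^{(\Omega)}$ satisfy* (3.1)*, and put $\sigma:=\operatorname{supp}(\bar\lambda)$.*

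(a) *If $\bar\lambda$ is an augmented Lagrange multiplier of $(P)$ and* (C$_+^\sigma$) *holds, then $\operatorname{val}(P)=\operatorname{val}(P^\sigma)$ and $x_0$ is globally optimal for $(P^\sigma)$. If, moreover, $x_0$ is the only optimal solution of $(P)$, then no other optimal solution of $(P^\sigma)$ is feasible for $(P)$.*

(b) *Suppose that $x_0$ is globally optimal for $(P^\sigma)$, that* (R$^\sigma$) *and* (3.3) *hold, and that for all $u$ near $0\in\mathbb R^m$ problem $(P_u^\sigma)$ has an optimal solution $\bar x(u)$, with $\bar x(u)\to x_0$ as $u\to0$. Then $\bar\lambda$ is an augmented Lagrange multiplier of $(P)$.*

*Proof* Part (a) is a special case of Theorem 1. We prove (b), where we may take $\bar x(0)=x_0$.

The open sets $\{h: h^THh+2c\|Ah\|^2>0\}$, $c>0$, increase with $c$, and by (3.3) they cover the unit sphere. By compactness one of them contains it. Fix this $c$ and put

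$$p(z):=\langle\bar\lambda,z\rangle+c\|z\|^2.$$

At $x_0$ the function $f+p\circ G=L(\cdot,\bar\lambda)+c\|G\|^2$ has value $f(x_0)$, zero gradient and positive definite Hessian $H+2cA^TA$. So it has a local minimum there. Also, $p$ increases in each variable on a cube centered at $0$, because all components of $\nabla p(0)=\bar\lambda$ are positive.

For small $u$, say $\|u\|<\delta$, the point $x:=\bar x(u)$ is close to $x_0$, and both sides of the constraint $G(x)\le-u$ lie in this cube. Hence

$$\hat v(u)+p(-u)=f(x)+p(-u)\ \ge\ f(x)+p(G(x))\ \ge\ f(x_0). \tag{3.4}$$

In other words, for $\|u\|<\delta$ and any $\tau\ge c$,

$$f(x_0)+\langle\bar\lambda,u\rangle-\hat v(u)\le\tau\|u\|^2. \tag{3.5}$$

For $\|u\|\ge\delta$, condition (R$^\sigma$) bounds the left side of (3.5) above by

$$\big(\delta^{-2}|f(x_0)-a|+\delta^{-1}\|\bar\lambda\|+b\big)\|u\|^2.$$

So for $\tau$ large enough, (3.5) holds on all of $\mathbb R^m$. Taking $u=y^\sigma$ and using (2.2) and $v(0)=f(x_0)$, we obtain (2.1). □

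*Remark 1* Without (C$_+^\sigma$), a local form of (a) remains true. Taking $y=-g(x,\cdot)$ in (2.1) gives

$$f(x)\ge f(x_0)-\sum_{i=1}^m G_i(x)\big(\bar\lambda_i+\tau G_i(x)\big).$$

By (3.2), each summand is nonpositive when $G(x)\le0$ and $x$ is near $x_0$. Thus $x_0$ is locally optimal for $(P^\sigma)$, whatever the space $\mathcal Y$.

## 4 Examples

The two examples below account for the two differences between Theorem 2(a) and [11, Theorem 2(a)]. The first shows that uniqueness of the optimal solution does not pass from $(P)$ to $(P^\sigma)$.

*Example 1* Let $\Omega:=[0,1]$, let $\mathcal Y$ be $C(\Omega)$ or $\mathbb R^\Omega$, and consider

$$\operatorname*{Min}_{x\in\mathbb R^2}\ x_2+x_1^2(x_1-2)^2\ \text{ subject to }\ \omega(x_1-1)-x_2\le0,\quad\omega\in\Omega.$$

The feasible set is given by $x_2\ge\max\{0,x_1-1\}$. So $x_0=(0,0)$ is the only optimal solution, and $v(0)=0$. Conditions (3.1) hold with $\sigma=\{0\}$ and $\bar\lambda(0)=1$. Even (3.3) holds, since $\ker A=\{h:h_2=0\}$ and $h^THh=8h_1^2$.

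Every feasible point of $(P_y)$ satisfies $f(x)\ge x_2\ge y(0)$. Hence $\bar\lambda$ is an augmented Lagrange multiplier, with $\tau=0$. But $(P^\sigma)$ has the single constraint $x_2\ge0$, and both $(0,0)$ and $(2,0)$ solve it.

This also contradicts the equality of solution sets in [11, Theorem 1]. The proof given there regards a saddle point for $(P^\sigma)$ as a saddle point for $(P)$. That step requires the point to be feasible for $(P)$, and $(2,0)$ is not.

The second example shows that, among spaces satisfying (C), no condition on $\mathcal Y$ and $\sigma$ weaker than (C$_+^\sigma$) ensures equality of the optimal values.

*Example 2* Let $\mathcal Y$ be any space satisfying (C), and let $\sigma=\{\omega_1,\dots,\omega_m\}$ be any set for which (C$_+^\sigma$) fails. For instance, take the continuous functions on $[0,1]$ with zero integral, and any nonempty finite $\sigma$.

Let $K\subset\mathbb R^m_+$ be the closure of $\{s^\sigma:s\in\mathcal Y,\ s\ge0\}$, and note that $0\in K$. Pick $w\in\mathbb R_+^m\setminus K$ and put $r:=\frac12\operatorname{dist}(w,K)>0$. Let $\varphi:\mathbb R^m\to[0,M]$ be a smooth function that vanishes outside the ball of radius $r$ about $w$ and satisfies $\varphi(w)=M>\sum_iw_i$. By (C) there are $e_1,\dots,e_m\in\mathcal Y$ such that $e_i^\sigma$ is the $i$th unit vector. Take $n:=m$ and

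$$f(x):=\sum_{i=1}^m x_i-\varphi(x),\qquad g(x,\cdot):=-\sum_{i=1}^m x_ie_i,$$

and let $\bar\lambda$ equal $1$ on $\sigma$ and $0$ elsewhere.

If $x$ is feasible for $(P_y)$, then $\sum_ix_ie_i-y\ge0$, and so $x-y^\sigma\in K$. It follows that $\sum_ix_i\ge\langle\bar\lambda,y^\sigma\rangle$, and that $\|y^\sigma\|\ge\operatorname{dist}(x,K)\ge r$ whenever $\varphi(x)\neq0$. Therefore

$$v(y)\ge\langle\bar\lambda,y^\sigma\rangle-Mr^{-2}\|y^\sigma\|^2. \tag{4.1}$$

The feasible set of $(P)$ contains $0$ and lies in $K$, where $f(x)=\sum_ix_i$. So $x_0=0$ is the only optimal solution, $v(0)=0$, and by (4.1) $\bar\lambda$ is an augmented Lagrange multiplier. Conditions (3.1) hold, because $g(0,\cdot)=0$ and $L(\cdot,\bar\lambda)=-\varphi$ vanishes near $0$. All hypotheses of [11, Theorem 2(a)] are thus met. Yet $w$ is feasible for $(P^\sigma)$ and $f(w)<0$, so $\operatorname{val}(P^\sigma)<\operatorname{val}(P)$.

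## References

1. Arrow, K.J., Gould, F.J., Howe, S.M.: A general saddle point result for constrained optimization. Math. Program. **5**, 225–234 (1973)
2. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
3. Burachik, R.S., Yang, X.Q., Zhou, Y.Y.: Existence of augmented Lagrange multipliers for semi-infinite programming problems. J. Optim. Theory Appl. **173**, 471–503 (2017)
4. Debreu, G.: Definite and semidefinite quadratic forms. Econometrica **20**, 295–300 (1952)
5. Dolgopolik, M.V.: Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle. Math. Program. **166**, 297–326 (2017). arXiv:1802.03046
6. Finsler, P.: Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. Comment. Math. Helv. **9**, 188–192 (1937)
7. Hestenes, M.R.: Multiplier and gradient methods. J. Optim. Theory Appl. **4**, 303–320 (1969)
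8. Powell, M.J.D.: A method for nonlinear constraints in minimization problems. In: Fletcher, R. (ed.) Optimization. Academic Press, London (1969)
9. Rockafellar, R.T.: Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control **12**, 268–285 (1974)
10. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
11. Rückmann, J.-J., Shapiro, A.: Augmented Lagrangians in semi-infinite programming. Math. Program., Ser. B **116**, 499–512 (2009)
12. Shapiro, A., Sun, J.: Some properties of the augmented Lagrangian in cone constrained optimization. Math. Oper. Res. **29**, 479–491 (2004)
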